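# ON AN ELEMENTARY PROOF OF TANAKA'S CONVERGENCE THEOREM FOR PATTERN CLASSIFICATION BY LEARNING

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

K. Tanaka [13] studied the learning of an unknown function when the inputs are dependent and the function changes with time. The function is approximated by a linear combination of $N$ given functions. The coefficients are corrected after each observation, by a stochastic approximation of the kind investigated by V. Dupač [5].

His main result is Theorem 4.1 of [13], with Theorem 5.1 for noisy outputs. It says that the error $U^{(n)}$ of the coefficients tends to zero with probability one and, if the first error is square integrable, in the mean of every order up to two. The assumptions are, briefly, as follows. The gains satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The conditional moment matrices are uniformly bounded and uniformly positive definite. The conditional variance of the correction grows at most quadratically, and the best coefficients move slowly enough.

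The proof in [13] rests on two convergence lemmas, which are quoted there without proof. The shortest argument now available, as far as we know, has four parts:

(a) a one-step inequality for the conditional mean of $\|U^{(n+1)}\|^2$;

(b) its summation, which gives $\sum\gamma_{n+1}E\|U^{(n)}\|^2<\infty$;

(c) the correction of $\|U^{(n)}\|^2$ to a supermartingale;

(d) a theorem on the paths of supermartingales.

For (d), H. Robbins and D. Siegmund [12] and B. T. Polyak [11] use Doob's convergence theorem, and M. Neri, N. Pischke and T. Powell [9] use Ville's maximal inequality. The arguments of C. Derman and J. Sacks [4], F. Orabona [10], and X. Li and A. Milzarek [6] for related algorithms use the convergence of a martingale series instead.

In this paper we show that (c) and (d) are unnecessary, and that (a) is needed only for unconditional means. The reason is simple. Outside a fixed ball about the origin, the mean length of the random part of a step is at most a constant times $\gamma_{n+1}\|U^{(n)}\|^2$. By (b), these lengths are summable, so the triangle inequality is enough to control the path.

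Thus we use no martingale theorem, stopping time or counting of crossings, and no lemma on recursive inequalities. Nor do the different modes of convergence need separate arguments. Under the assumptions above, including square integrability of the first error, we prove the single stronger statement

$$\lim_{m\to\infty}E\Big[\sup_{n\ge m}\|U^{(n)}\|^2\Big]=0 .$$

Apart from the basic rules for conditional expectations and elementary inequalities, the only tool is termwise integration of a non-negative series.

Several ingredients are borrowed. The error recursion and the one-step estimate are essentially those of [13], and (b) is standard. The principle that a slowly moving sequence with a finite weighted sum tends to zero occurs in H. Davenport, P. Erdős and W. J. LeVeque [3] and in Ya. I. Alber, A. N. Iusem and M. V. Solodov [1]. The closest result that we know is its stochastic form in J. Mairal [8, Lemma A.6]. That lemma also avoids martingales, but it requires the increments to be bounded almost surely by a constant times the gain, which Tanaka's assumptions do not provide. The squared positive part in our Lemma 1 is a familiar device; X. Liu, Z. Xie and S. Zhang [7], for example, expand it in the same way and then apply the theorem of [12]. What we add is the observation that here its upward increments have summable means, so that no such theorem is needed.

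Section 2 contains the one inequality that we need, and Section 3 describes the problem. Section 4 proves the main theorem and, for completeness, Tanaka's result on the order of convergence. Section 5 treats noisy outputs.

## § 2. Preliminaries.

The following lemma concerns real numbers only. We write $t^+=\max(t,0)$.

LEMMA 1. *Let $r_n$ and $d_n$ be non-negative numbers with $r_{n+1}\le r_n+d_n$ for all $n\ge m$. Then, for every $\delta>0$,*

$$\sup_{n\ge m}r_n^2\le 2\delta^2+2r_m^2+2\sum_{n\ge m}\big\{2(r_n-\delta)^+d_n+d_n^2\big\}. \tag{2.1}$$

PROOF. Put $s_n=(r_n-\delta)^+$. Then $s_{n+1}\le s_n+d_n$, and so $s_{n+1}^2-s_n^2\le 2s_nd_n+d_n^2$. Add these inequalities, and use $s_m\le r_m$ and $r_n^2\le2\delta^2+2s_n^2$. ∎

## § 3. The formulation of the problem.

The setting is that of [13]. Inputs $x^1,x^2,\dots$ are observed in a space $X$. Given $\xi^n=(x^1,\dots,x^n)$, the next input has a density $p(\cdot\,|\,\xi^n)$. We write $E_n$ for the conditional expectation given $\xi^n$, with $E_0=E$. The output at instant $n$ is $y^n=f^{(n)}(x^n)$. The densities and the real functions $f^{(n)}$ are unknown to the observer.

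For each $n$, functions $\varphi_1^{(n)},\dots,\varphi_N^{(n)}$ on $X$ are given. Let $\varphi^n$ be the column vector with components $\varphi_i^n=\varphi_i^{(n)}(x^n)$. All other vectors are rows, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. For $n\ge0$, put

$$A^{(n+1)}=E_n[\varphi^{n+1}(\varphi^{n+1})'],\qquad B^{(n+1)}=E_n[y^{n+1}(\varphi^{n+1})'].$$

The best coefficient vector $C_*^{(n+1)}$, in the sense of conditional least squares, is defined by the normal equation

$$C_*^{(n+1)}A^{(n+1)}=B^{(n+1)}. \tag{3.1}$$

Hypothesis (i) of Theorem 4.1 ensures that this equation has exactly one solution.

The observer chooses non-negative numbers $\gamma_n$ with

$$\sum_{n=1}^\infty\gamma_n=\infty,\qquad\sum_{n=1}^\infty\gamma_n^2<\infty, \tag{3.2}$$

and computes, starting from $C^{(0)}=0$,

$$C^{(n+1)}=C^{(n)}+\gamma_{n+1}Y^{(n+1)},\qquad Y^{(n+1)}=(y^{n+1}-C^{(n)}\varphi^{n+1})(\varphi^{n+1})'. \tag{3.3}$$

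For $n\ge1$, the error and the movement of the best coefficients are

$$U^{(n)}=C^{(n)}-C_*^{(n)},\qquad\Theta^{(n)}=C_*^{(n)}-C_*^{(n+1)}.$$

Both are functions of $\xi^n$. The problem is to show that $U^{(n)}\to0$. Inequalities between random variables are understood to hold with probability one.

## § 4. The convergence of the algorithm.

THEOREM 4.1. *Assume (3.2) and the following conditions.*

(i) *There are positive constants $M$ and $k_0$ such that, for all $n\ge0$ and all $i,j$,*

$$E_n|y^{n+1}\varphi_i^{n+1}|<\infty,\qquad E_n|\varphi_i^{n+1}\varphi_j^{n+1}|\le M,$$

*and every eigenvalue of $A^{(n+1)}$ is at least $k_0$.*

(ii) *There are non-negative constants $K_1,K_2,K_3$ such that, for all $n\ge1$,*

$$E_n\big\|Y^{(n+1)}-E_nY^{(n+1)}\big\|^2\le K_1\|U^{(n)}\|^2+K_2\|\Theta^{(n)}\|^2+K_3 .$$

(iii) *There are non-negative constants, or more generally non-negative random variables, $M_n$ such that*

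$$\|\Theta^{(n)}\|^2\le\gamma_{n+1}M_n\quad(n\ge1),\qquad\sum_{n=1}^\infty EM_n<\infty .$$

*Then $P[\lim_{n\to\infty}U^{(n)}=0]=1$. If also $E\|U^{(1)}\|^2<\infty$, then*

$$\lim_{m\to\infty}E\Big[\sup_{n\ge m}\|U^{(n)}\|^2\Big]=0, \tag{4.1}$$

*and in particular $\lim_{n\to\infty}E\|U^{(n)}\|^{2\beta}=0$ for all $0<\beta\le1$.*

PROOF. Suppose first that $E\|U^{(1)}\|^2<\infty$. We write

$$g_n=\gamma_{n+1},\quad r_n=\|U^{(n)}\|,\quad v_n=Er_n^2,\quad\theta_n=\|\Theta^{(n)}\|,\quad Z_n=Y^{(n+1)}-E_nY^{(n+1)}.$$

By (3.1), we have $E_nY^{(n+1)}=-(U^{(n)}+\Theta^{(n)})A^{(n+1)}$. Hence (3.3) becomes

$$U^{(n+1)}=T_n+g_nZ_n,\qquad T_n=(U^{(n)}+\Theta^{(n)})(I-g_nA^{(n+1)}). \tag{4.2}$$

Here $T_n$ is a function of $\xi^n$ and, with $K=\max(K_1,K_2,K_3)^{1/2}$,

$$E_nZ_n=0,\qquad E_n\|Z_n\|^2\le K^2(1+r_n^2+\theta_n^2). \tag{4.3}$$

The symmetric matrix $A^{(n+1)}$ has trace at most $NM$, so its eigenvalues lie in $[k_0,NM]$. By (4.2), (4.3) and induction, every $v_n$ is finite.

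From now on, let $n\ge n_0$, where $n_0$ is so large that $NMg_n\le1$ and $K^2g_n\le k_0/2$ for all such $n$. Then also $k_0g_n\le1$ and $Kg_n\le1$. The eigenvalues of $I-g_nA^{(n+1)}$ lie in $[0,1-k_0g_n]$, and so

$$\|T_n\|\le(1-k_0g_n)r_n+\theta_n,\qquad\text{where }\ \theta_n\le\sqrt{g_nM_n}. \tag{4.4}$$

*Firstly, we estimate the means.* The Schwarz inequality, applied to (4.4) with the unit vector $(\sqrt{1-k_0g_n},\sqrt{k_0g_n})$, gives $\|T_n\|^2\le(1-k_0g_n)r_n^2+M_n/k_0$. By (4.3) and $K^2g_n^2\theta_n^2\le M_n/k_0$, it follows that

$$v_{n+1}=E\|T_n\|^2+g_n^2E\|Z_n\|^2\le\Big(1-\frac{k_0g_n}{2}\Big)v_n+K^2g_n^2+\frac{2}{k_0}EM_n. \tag{4.5}$$

The last two terms are summable. Adding the inequalities (4.5), we therefore obtain

$$\sum_n g_nv_n<\infty. \tag{4.6}$$

Since $\sum g_n=\infty$, this implies $\liminf v_n=0$.

*Secondly, we estimate the paths.* Put $d_n=\theta_n+g_n\|Z_n\|$. By (4.2) and (4.4), $r_{n+1}\le r_n+d_n$. By (4.3), Minkowski's inequality and $Kg_n\le1$,

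$$E_nd_n\le(E_nd_n^2)^{1/2}\le2\theta_n+Kg_n+Kg_nr_n. \tag{4.7}$$

Fix $\delta>0$. We have $(r_n-\delta)^+\le\min(r_n,\,r_n^2/\delta)$ and $2r_n\theta_n\le g_nr_n^2+M_n$. Hence (4.7) gives

$$\begin{aligned}
E[(r_n-\delta)^+d_n]=E[(r_n-\delta)^+E_nd_n]&\le EM_n+(1+K/\delta+K)\,g_nv_n,\\
Ed_n^2&\le3\,(4g_nEM_n+K^2g_n^2+K^2g_n^2v_n).
\end{aligned} \tag{4.8}$$

Both right-hand sides are summable, by (3.2), (iii) and (4.6).

Now put $S_m=\sup_{n\ge m}r_n^2$. Take expectations in (2.1), and let $m\to\infty$ along a subsequence on which $v_m\to0$. Since $ES_m$ is non-increasing, we get $\lim ES_m\le2\delta^2$. As $\delta$ is arbitrary, (4.1) follows. It contains the other conclusions, because

$$E\big[\limsup_{n\to\infty}r_n^2\big]\le ES_m\qquad\text{and}\qquad Er_m^{2\beta}\le(ES_m)^\beta\quad(0<\beta\le1).$$

Finally, suppose that $E\|U^{(1)}\|^2=\infty$. For large $R$, apply the same argument to the same random variables under the probability $P[\,\cdot\mid r_1\le R]$. This leaves $E_n$ unchanged for $n\ge1$ and keeps $\sum EM_n$ finite. Hence $U^{(n)}\to0$ almost surely on $\{r_1\le R\}$, and we let $R\to\infty$. ∎

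REMARK. Conditions (i), (ii) and (iii), with constant $M_n$, are conditions (ii)–(v) of Theorem 4.1 in [13]. That paper also assumes that the densities are positive and that the $\varphi_i^{(n)}$ are continuous and linearly independent. These assumptions serve only to make $A^{(n+1)}$ invertible, which the bound $k_0$ already does.

The condition $E\|U^{(1)}\|^2<\infty$ is not listed in the statement in [13], but the proof there uses it as condition (A1). Since $U^{(1)}=\gamma_1Y^{(1)}-C_*^{(1)}$ and $C_*^{(1)}$ is constant, it holds whenever $Y^{(1)}$ has finite variance. So it is automatic if the variance hypothesis of [13] is read as covering the first step. Otherwise it must be assumed for the convergence in mean square, as Example 4.1 shows.

The order of mean convergence, Theorem 4.2 of [13], follows from (4.5) alone. We use the usual induction for recursions of the type studied by K. L. Chung [2].

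THEOREM 4.2. *Assume conditions* (i) *and* (ii) *of Theorem 4.1 and $E\|U^{(1)}\|^2<\infty$. Suppose that, for all $n\ge1$,*

$$\gamma_n=an^{-\alpha},\qquad E\|\Theta^{(n)}\|^2\le Ln^{-2\omega},$$

*where $a,L>0$, $\frac12<\alpha<1$ and $\omega>\alpha$. Then*

$$E\|U^{(n)}\|^2=O(n^{-\rho}),\qquad\rho=\min\{\alpha,\,2(\omega-\alpha)\}.$$

PROOF. Take $M_n=\theta_n^2/g_n$, so that $EM_n=O(n^{\alpha-2\omega})$. The derivation of (4.5) used the finiteness of each $EM_n$, but not their summability. Hence there are $b,c>0$ such that

$$v_{n+1}\le(1-cn^{-\alpha})v_n+bn^{-\alpha-\rho}\qquad(n\ge n_0).$$

Choose $n_1\ge n_0$ so that $2\rho/n\le cn^{-\alpha}\le1$ for $n\ge n_1$. Then choose $D\ge2b/c$ with $v_{n_1}\le Dn_1^{-\rho}$. If $n\ge n_1$ and $v_n\le Dn^{-\rho}$, then

$$v_{n+1}\le Dn^{-\rho}\big(1-\tfrac12cn^{-\alpha}\big)\le Dn^{-\rho}(1-\rho/n)\le D(n+1)^{-\rho}.$$

The result follows by induction. ∎

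EXAMPLE 4.1. Let the inputs be independent and uniform on $X=(0,1)$. Take $N=1$, $\varphi_1^{(n)}\equiv1$ and $\gamma_n=1/(n+1)$. Let $f^{(1)}(x)=x^{-1/2}-2$, and $f^{(n)}\equiv0$ for $n\ge2$. Then $C_*^{(n)}=0$, $\Theta^{(n)}=0$ and $Z_n=0$ for all $n\ge1$, so (i), (ii) and (iii) hold. But $U^{(n)}=f^{(1)}(x^1)/(n+1)$ has infinite second moment for every $n$. Thus the condition on $U^{(1)}$ cannot be omitted from the assertion of mean square convergence.

EXAMPLE 4.2. In tossing a fair coin, let $H$ be the number of heads before the first tail. Put $V_n=2^n/n$ if $H\ge n$, and $V_n=0$ otherwise. Given the first $n$ tosses, $V_{n+1}$ has conditional mean $\big(1-\frac1{n+1}\big)V_n$. This is a one-step relation of the kind used in the supermartingale method. Nevertheless, for every $m$,

$$E\Big[\sup_{n\ge m}V_n\Big]\ge\sum_{n\ge m}\frac{2^n}{n}P[H=n]=\sum_{n\ge m}\frac1{2n}=\infty .$$

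So (4.1) does not follow from such a relation alone. Our proof uses the bound (4.7) on the steps, which the algorithm supplies and which the abstract convergence lemmas do not take into account.

## § 5. The convergence of the algorithm in the presence of noise.

Suppose now that the observer sees $y^n+\varepsilon^n$ instead of $y^n$. With $Y^{(n+1)}$ defined by the same formula as in (3.3), the algorithm becomes

$$C^{(0)}=0,\qquad C^{(n+1)}=C^{(n)}+\gamma_{n+1}\big\{Y^{(n+1)}+\varepsilon^{n+1}(\varphi^{n+1})'\big\}. \tag{5.1}$$

In this section, $E_n$ is the conditional expectation given the whole past $(\xi^n,\varepsilon^1,\dots,\varepsilon^n)$. As in [13], the noise depends only on the present input. The meaning of this, as it is used in (5.12)–(5.14) of that paper, is as follows. Given the past, $x^{n+1}$ still has the density $p(\cdot\,|\,\xi^n)$. Given the past and $x^{n+1}$, the distribution of $\varepsilon^{n+1}$ depends only on $x^{n+1}$. In particular, $A^{(n+1)}$, $C_*^{(n+1)}$ and $\Theta^{(n)}$ are the same as before.

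THEOREM 5.1. *Assume (3.2), and let conditions* (i), (ii) *and* (iii) *of Theorem 4.1 hold for the algorithm (5.1). Suppose that, for a constant $K_4$ and all $n$,*

$$E[\varepsilon^n\,|\,x^n]=0,\qquad E[(\varepsilon^n)^2\,|\,x^n]\le K_4 .$$

*Then $P[\lim_{n\to\infty}U^{(n)}=0]=1$. If also $E\|U^{(1)}\|^2<\infty$, then (4.1) holds, and $\lim_{n\to\infty}E\|U^{(n)}\|^{2\beta}=0$ for all $0<\beta\le1$.*

PROOF. The recursion (4.2) holds with $Z_n$ replaced by $\bar Z_n=Z_n+\varepsilon^{n+1}(\varphi^{n+1})'$, and $r_n$, $\theta_n$, $T_n$ are functions of the past. Conditioning first on the past and $x^{n+1}$, we find

$$E_n\bar Z_n=0,\qquad E_n\|\bar Z_n\|^2\le2E_n\|Z_n\|^2+2K_4NM .$$

Hence $\bar Z_n$ satisfies (4.3) with a larger $K$. The proof of Theorem 4.1 used the algorithm only through (4.2) and (4.3), so it applies without change. ∎

REMARK. The noise term in the first step is square integrable, so $E\|U^{(1)}\|^2<\infty$ again holds whenever $Y^{(1)}$ has finite variance. Under the above conditions on the noise, the same substitution extends Theorem 4.2 to the algorithm (5.1).
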